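# Maximum Likelihood for Variance Estimation with Misspecified Non-Gaussian Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear model with fixed effects, standard Gaussian predictors, and a number of predictors proportional to the number of observations. The residual variance is estimated by maximum likelihood in a working model with two random effects. One is isotropic Gaussian with a free variance. The other has an arbitrary bounded law, which may be unrelated to the true coefficients.

For every such law, the maximum likelihood estimator (MLE) does not asymptotically overestimate the residual variance, and we give an exact formula for the deficit. For log-concave laws, and more generally under a posterior concentration condition, every solution of the two variance likelihood equations in a compact set is root-$n$ consistent for the residual variance. If in addition the limiting likelihood has a unique, interior maximizer, then the MLE is asymptotically normal, and likelihood ratio and Bayesian intervals have their nominal asymptotic coverage without any correction. If the second effect also has a free scale, the asymptotic variance is never larger than that of the Gaussian random-effects MLE. An example shows that consistency can fail without posterior concentration.

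## 1 INTRODUCTION

Random-effects likelihoods are a standard tool for estimating the residual variance, and with it heritability, in high-dimensional linear models. The distribution assigned to the effects is a working assumption, and it is rarely believed to be true.

For one working distribution this is known to be harmless. Dicker & Erdogdu (2016) showed that, with Gaussian predictors, the MLE built for iid Gaussian effects remains consistent and asymptotically normal when the coefficient vector $\beta$ is fixed. Their proof rotates $\beta$, so it depends on the spherical symmetry of the working model. The same symmetry prevents the estimator from using any structure in $\beta$, and in their simulations it loses to a sparsity-based method when $\beta$ is sparse.

A richer working distribution can use such structure, but it will usually be wrong. Misspecified likelihoods generally converge to the wrong parameter, and their confidence and credible sets have the wrong coverage (White, 1982; Kleijn & van der Vaart, 2012).

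This paper studies a simple safeguard: add an isotropic Gaussian effect with a free variance to the working model. We assume Gaussian predictors, proportional asymptotics, and a bounded working prior with finitely many hyperparameters. The results hold for every bounded sequence of coefficient vectors.

(i) *Arbitrary priors.* The MLE never asymptotically overestimates the residual variance. The deficit is a sum of two nonnegative terms. One measures fluctuations of posterior overlaps, and the other arises only if the Gaussian variance is driven to zero (Theorem 1).

(ii) *Consistency.* Under a concentration condition that holds for all log-concave priors, every root of the two variance likelihood equations in a compact set is root-$n$ consistent for the residual variance (Theorem 2).

(iii) *Inference.* If also the limiting likelihood has a unique, interior maximizer, then asymptotic normality, Wilks' theorem and the Bernstein–von Mises theorem hold for the residual variance (Theorem 3).

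(iv) *No loss of efficiency.* If moreover the prior has a free scale, fitted below its upper limit, then the MLE is at least as efficient as the Gaussian MLE. It is strictly more efficient unless the fitted values agree asymptotically with those of ridge regression (Theorem 4).

### 1.1 Related Work

Jiang et al. (2016) and Hu & Li (2022) extended the validity of Gaussian variance-component estimators to sparse effects and to non-Gaussian designs. They vary the true model and keep the working model Gaussian. Here the working model varies.

Sums of a sparse effect and a Gaussian effect are used in genetics. Zhou et al. (2013) found by simulation that a purely sparse model can badly underestimate heritability, while the sum is stable across genetic architectures. Our results identify a mechanism for this kind of stability, although we verify the concentration condition for sparse priors only in a restricted range.

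Barbier et al. (2021) and Fan et al. (2025) obtained first-order limits for misspecified Bayesian regression, under log-concavity or a log-Sobolev inequality. Fan et al. estimate prior parameters and treat the noise variance as known. Lee & Deb (2026) proved limit laws for variational empirical Bayes estimators, which are efficient when $p\ll n^{2/3}$. We know of no earlier result giving valid likelihood inference for the residual variance under a misspecified non-Gaussian prior when $p$ is proportional to $n$.

Outside the likelihood framework, Bayati et al. (2013) estimated the noise level from the Lasso, and Bellec (2020) obtained root-$n$ consistency for convex penalties. The statistic $U$ in Section 3.2 is their estimating equation with a posterior mean in place of the penalized estimator. Song et al. (2024) estimate heritability by combining debiased estimators, and Fletcher et al. (2017) use a two-variance Gaussian likelihood inside a message passing algorithm.

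Our proofs borrow overlap identities in the style of Ghirlanda & Guerra (1998), and Stein's method for Gaussian divergences (Chatterjee, 2009; Bellec & Zhang, 2021). A classical analogue of the phenomenon is that efficient scores in mixture models can remain unbiased under a wrong mixing law (Lindsay, 1983).

### 1.2 Overview of the Paper

Section 2 defines the models and assumptions. Section 3 develops the argument that replaces the rotation of $\beta$. Section 4 proves Theorems 1–3, and Section 5 makes the comparison with the Gaussian MLE. Section 6 verifies the assumptions in examples and gives a counterexample. Section 7 discusses limitations.

## 2 PRELIMINARIES

The data $(y,X)$ follow

$$y=X\beta+\epsilon,\qquad x_{ij}\sim N(0,1),\quad \epsilon_i\sim N(0,\sigma_0^2),\tag{1}$$

where $X$ is $n\times p$, all $x_{ij}$ and $\epsilon_i$ are independent, and $\beta$ is deterministic. Throughout, $\rho_n=p/n\to\rho\in(0,\infty)$ and $\|\beta\|^2\to\tau_0^2<\infty$.

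The *working model* is

$$y=X(b+g)+e,\qquad b\sim\Pi_\lambda,\quad g\sim N\{0,(s/p)I\},\quad e\sim N(0,\sigma^2I),\tag{2}$$

with independent components. Put $G=XX^\top/p$, $\Omega=\sigma^2I+sG$ and $\theta=(\sigma^2,s,\lambda)$. The normalized log-likelihood is

$$\ell(\theta)=\ell(\theta;y)=\frac1n\log\int\phi_\Omega(y-Xb)\,\Pi_\lambda(db),\tag{3}$$

where $\phi_\Omega$ is the $N(0,\Omega)$ density.

The MLE $\hat\theta=(\hat\sigma^2,\hat s,\hat\lambda)$ is any maximizer of $\ell$ over $\Theta=[\sigma_-^2,\infty)\times[0,\infty)\times\Lambda$. Here $0<\sigma_-^2<\sigma_0^2$, and $\Lambda$ is a compact box of fixed dimension $d\ge0$. We call $\theta$ *interior* if $\sigma^2>\sigma_-^2$ and $s>0$. This places no condition on $\lambda$.

The laws $\Pi_\lambda$ may depend on $n$ in any way, subject to the following standing assumption.

**Assumption 1.** There is a constant $K$ such that $\Pi_\lambda\{\|b\|\le K\}=1$ and

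$$\Pi_\lambda(E)\le e^{Kn\omega}\,\Pi_{\lambda'}\{b:\operatorname{dist}(b,E)\le K\omega\},\qquad \omega=\|\lambda-\lambda'\|,$$

for all closed sets $E$ and all $\lambda,\lambda'\in\Lambda$.

Any single law on a ball qualifies. So does any family on a ball whose log-densities are $Kn$-Lipschitz in $\lambda$, and so do bounded rescalings of such a family. Unbounded priors are covered after restriction to a ball, which preserves log-concavity.

Let $\langle\cdot\rangle$ denote expectation under the working posterior of $(b,g)$ at $\theta$. The symbols $\operatorname{Var}$ and $\operatorname{Cov}$ also refer to this posterior, while $\mathbb E$ refers to (1). Write

$$\hat\beta_\theta=\langle b+g\rangle,\quad e=y-X(b+g),\quad \bar e=\langle e\rangle,\quad u=e-\bar e,\quad S=\langle uu^\top\rangle .$$

With $Z=[X,\epsilon/\sigma_0]$ and $h=(\beta-b-g,\sigma_0)\in\mathbb R^{p+1}$, we have $e=Zh$.

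We write $\xi=O_*(r)$ if $\|\xi\|_{L^k}\le C_kr$ for every $k$, uniformly in $n$ and over the compact set of parameters being considered. Given $b$, the posterior of $g$ is Gaussian with mean $(s/p)X^\top\Omega^{-1}(y-Xb)$ and covariance at most $(s/p)I$, and

$$e\mid b\sim N\{\sigma^2\Omega^{-1}(y-Xb),\ \sigma^2I-\sigma^4\Omega^{-1}\}.\tag{4}$$

Hence all posterior moments of $\|h\|$ and $\|e\|/\sqrt n$ are bounded by polynomials in $\|Z\|/\sqrt n=O_*(1)$. These bounds justify the integrations by parts and the uses of uniform integrability below.

**Lemma 1.** *On any compact box in $\Theta$:*

*(a) $|\ell(\theta;y')-\ell(\theta';y')|\le C\|\theta-\theta'\|(1+\|X\|^2/n+\|y'\|^2/n)^2$ for every $y'$.*

*(b) $\sup_\theta|\ell(\theta)-\mathbb E\ell(\theta)|\to0$ in probability.*

*Moreover, for each $C'$ there is a compact box outside which $\ell<-C'$, with probability tending to one.*

*Proof.* For $\sigma^2$ and $s$, (a) follows by differentiating (3). For $\lambda$, apply Assumption 1 to the upper level sets of $b\mapsto\phi_\Omega(y'-Xb)$ and integrate over the level. Moving $b$ by $K\omega$ changes $\log\phi_\Omega$ by at most $C\omega\|X\|(\|y'\|+\|X\|)$.

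The gradient $\nabla_Z\ell=-\langle eh^\top\rangle/(n\sigma^2)$ has Frobenius norm $O_*(n^{-1/2})$. The Gaussian Poincaré inequality gives (b) pointwise, and (a) makes it uniform. The last claim follows from $\ell\le-(2n)^{-1}\log\det(2\pi\Omega)$ and the Marčenko–Pastur theorem. ∎

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\mathbb E\ell$ converges locally uniformly to a function $L$. Statements involving $L$ refer to such a sequence. By Lemma 1, $\hat\theta$ approaches the compact set of maximizers of $L$ in probability.

Theorem 1 needs nothing more. The later theorems require the posterior to concentrate linear and quadratic forms. Let $\Gamma_\theta(y,X)$ be the least constant such that, for all vectors $w$ and symmetric matrices $B$,

$$\operatorname{Var}(w^\top u+u^\top Bu)\le\Gamma_\theta(y,X)\,(\|w\|^2+\|B\|_F^2).$$

**Assumption 2** (on a compact box $\Theta_0\subset\Theta$). For some $r>0$,

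$$\sup_{\|y'-y\|\le r\sqrt n}\Gamma_\theta(y',X)=O_*(1).$$

We say that Assumption 2 holds *near* $\theta_*$ if $\Theta_0$ is a neighborhood of $\theta_*$ in $\Theta$. Proposition 2 shows that it holds on every compact box when the $\Pi_\lambda$ are log-concave.

## 3 AN INTEGRATION-BY-PARTS ARGUMENT

Multiplying $X$ on the right moves the prior, so it is useful only for symmetric priors. Multiplying $Z$ on the left acts on every residual $e=Zh$ in the same way, whatever the prior. The key identities below are infinitesimal versions of this second operation.

### 3.1 Identities for Arbitrary Priors

Let superscripts $1,2,\dots$ label independent posterior draws, let $e^0=\epsilon$, and define the overlaps

$$R_{lm}=(e^l)^\top e^m/n,\qquad T_{lm}=(h^l)^\top h^m .$$

The posterior has density proportional to $\exp\{-\|Zh\|^2/(2\sigma^2)\}$ with respect to a law that does not involve $Z$. So, for a polynomial $f$ in $m$ draws,

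$$\frac{\partial\langle f\rangle}{\partial Z_{ij}}=\Big\langle\sum_{l\le m}h_j^l\frac{\partial f}{\partial e_i^l}-\frac f{\sigma^2}\Big(\sum_{l\le m}e_i^lh_j^l-m\,e_i^{m+1}h_j^{m+1}\Big)\Big\rangle.\tag{5}$$

Gaussian integration by parts now gives four exact identities:

$$\mathbb E\langle R_{11}\rangle=\mathbb E\langle T_{11}-\sigma^{-2}(R_{11}T_{11}-R_{12}T_{12})\rangle,\tag{6}$$

$$\mathbb E\langle R_{12}\rangle=\mathbb E\langle T_{12}-\sigma^{-2}(R_{11}T_{12}+R_{12}T_{22}-2R_{13}T_{23})\rangle,\tag{7}$$

$$\frac{\mathbb E\langle\|X^\top e\|^2\rangle}{n^2}=\mathbb E\Big\langle\rho_nR_{11}+\Big(1+\frac1n-\frac{R_{11}}{\sigma^2}\Big)(R_{11}-R_{10})+\frac{R_{12}(R_{12}-R_{10})}{\sigma^2}\Big\rangle,\tag{8}$$

$$\mathbb E\langle R_{10}R_{12}\rangle=\sigma_0^2\,\mathbb E\Big\langle R_{12}+\frac{R_{11}+R_{12}}n-\frac{R_{12}(R_{11}+R_{12}-2R_{13})}{\sigma^2}\Big\rangle.\tag{9}$$

For (6) and (7), write $nR_{1l}=\sum_{ij}Z_{ij}e_i^1h_j^l$. For (8), integrate by parts in $x_{ij}$ in $\sum_{ijk}x_{ij}x_{kj}e_i^1e_k^1$, and use $\sum_{j\le p}x_{kj}h_j^l=e_k^l-\epsilon_k$. For (9), integrate by parts in $\epsilon$.

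### 3.2 An Identity for the Score

Put $\psi=-n\nabla_y\ell=\bar e/\sigma^2$ and $H=-n\nabla_y^2\ell=I/\sigma^2-S/\sigma^4$, and define

$$A=\frac{\|\psi\|^2}n,\quad a=\frac{\operatorname{tr}H}n,\quad A_1=\frac{\|X^\top\psi\|^2}{n^2},\quad a_1=\frac{\operatorname{tr}(XX^\top H)}{n^2},$$

$$\zeta=\frac{\epsilon^\top\psi}n,\qquad c=\rho_n-1+2\sigma^2a .$$

The heat equation for $\phi_\Omega$ gives

$$2\,\partial_{\sigma^2}\ell=A-a,\qquad 2\rho_n\,\partial_s\ell=A_1-a_1=\frac{\langle\|X^\top e\|^2\rangle}{n^2\sigma^4}-\frac{\|X\|_F^2}{n^2\sigma^2}.\tag{10}$$

Let

$$U=A_1+\sigma_0^2a^2-cA,\qquad J=a_1-a(\rho_n-1+\sigma^2a).$$

Substitution in (10) gives the central identity

$$2c\,\partial_{\sigma^2}\ell-2\rho_n\,\partial_s\ell=a^2(\sigma_0^2-\sigma^2)-U+J.\tag{11}$$

We will show that $U$ is of order $n^{-1/2}$ and that $J$ is negligible, at *every* parameter value. For the rest of this section, Assumption 2 holds on $\Theta_0$.

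A *direction* is a pair $v=(N,w)$, where $N$ is a symmetric $n\times n$ matrix and $w\in\mathbb R^n$. Both may depend on $Z$. Let $D_v$ be the derivative along the velocity $\dot Z=NZ+[0,w/\sigma_0]$, so that

$$\dot X=NX,\qquad \dot y=Ny+w,\qquad \dot e=Ne+w .$$

Put $|v|=\|N\|+\|w\|/\sqrt n$ and $q=(2N\bar e+w)^\top u+u^\top Nu$. By (5), for a fixed symmetric matrix $B$,

$$D_v\bar e=N\bar e+w-\frac{\operatorname{Cov}(u,q)}{\sigma^2},\qquad D_v\operatorname{tr}(BS)=2\operatorname{tr}(BNS)-\frac{\operatorname{Cov}(u^\top Bu,q)}{\sigma^2}.\tag{12}$$

**Lemma 2.** *Let $f$ be any of $A,a,A_1,a_1,\zeta$ and $y^\top\psi/n$, and let $\omega=\|\theta-\theta'\|$. Then*

$$f=O_*(1),\qquad |D_vf|\le O_*(1)\,|v|,\qquad f_\theta-f_{\theta'}=O_*(\omega^{1/4}),$$

*and $\|\psi_\theta-\psi_{\theta'}\|=O_*(\sqrt{n\omega})$.*

*Proof.* Assumption 2 gives $\|S\|=O_*(1)$ and $\operatorname{Var}q\le O_*(n)|v|^2$. By (12) and the Cauchy–Schwarz inequality,

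$$\|D_v\psi\|\le O_*(\sqrt n)|v|,\qquad |D_v\operatorname{tr}(BH)|\le O_*(n)\|B\||v|.\tag{13}$$

The first two claims follow. For $N=0$, the bounds (13) hold uniformly over the ball $\|y'-y\|\le r\sqrt n$.

For the increments we may take $\omega$ small. Let $\varphi(y')=n\{\ell(\theta;y')-\ell(\theta';y')\}$. On the ball, $|\varphi|\le\xi n\omega$ and $\|\nabla^2\varphi\|\le\xi$, where $\xi=O_*(1)$. Taylor's formula with step length $\sqrt{n\omega}$ gives $\|\nabla\varphi\|\le3\xi\sqrt{n\omega}$ on the ball of half the radius. This bounds the increment of $\psi$.

Now average $\operatorname{tr}(B\nabla^2\varphi)$ over the ball of radius $\varrho=\omega^{1/4}\sqrt n$ around $y$. By the divergence theorem, the absolute value of the average is at most

$$(n/\varrho)\|B\|\sup\|\nabla\varphi\|\le3\xi n\omega^{1/4}\|B\|.$$

By (13), the average differs from the value at $y$ by $O_*(n\omega^{1/4})\|B\|$. Taking $B=I$ and $B=XX^\top/n$ completes the proof. ∎

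Let $\delta(v)=\operatorname{tr}(Z^\top\dot Z)-\operatorname{div}\dot Z$ be the Gaussian divergence. It satisfies $\mathbb E\{\delta(v)f\}=\mathbb ED_vf$. If $Y=\delta(v)+\xi$ and $k$ is even, then

$$\mathbb EY^k=(k-1)\mathbb E(Y^{k-2}D_vY)+\mathbb E(\xi Y^{k-1}).$$

Hölder's inequality therefore gives

$$\xi=O_*(r_1),\ \ D_vY=O_*(r_2^2)\quad\Longrightarrow\quad Y=O_*(r_1+r_2).\tag{14}$$

**Lemma 3.** *Let $v_\theta=(\psi\psi^\top/n,\,-2\sigma_0^2a\psi)$. Then*

$$J=O_*(n^{-1}),\qquad \zeta-\sigma_0^2a=O_*(n^{-1/2}),\qquad nU=\delta(v_\theta)+O_*(1).$$

*Proof.* Let $D_{ik}=\sum_jZ_{kj}\,\partial/\partial Z_{ij}$ and $\mathcal DN=\sum_{ik}D_{ik}N_{ik}$. Then

$$\delta(N,0)=\operatorname{tr}(NZZ^\top)-(p+1)\operatorname{tr}N-\mathcal DN .$$

By (5), $D_{ik}\langle f(e)\rangle=\langle e_k\partial_if\rangle-\sigma^{-2}\operatorname{Cov}(f,e_ie_k)$. With $m=\|\bar e\|^2$ and $t=\operatorname{tr}S=n\sigma^2(1-\sigma^2a)$, this gives

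$$\mathcal D(\bar e\bar e^\top)=(n+1)m-2\sigma^{-2}\{mt+\bar e^\top S\bar e+\operatorname{Cov}(\|u\|^2,\bar e^\top u)\},$$

$$\mathcal D\langle ee^\top\rangle=(n+1)(m+t)-\sigma^{-2}\{2mt+t^2+\operatorname{Var}\|e\|^2-2\bar e^\top S\bar e-\|S\|_F^2\}.$$

By Assumption 2, every term in braces other than $mt$ and $t^2$ is $O_*(n)$. Hence

$$\mathcal D(\bar e\bar e^\top)=m(n-2t/\sigma^2)+O_*(n),\qquad \mathcal DS=t(n-t/\sigma^2)+O_*(n).$$

Since $ZZ^\top=XX^\top+\epsilon\epsilon^\top/\sigma_0^2$, we obtain

$$\delta(H,0)=n^2J+O_*(n),\qquad \delta(\psi\psi^\top/n,0)=n(A_1+\zeta^2/\sigma_0^2-cA)+O_*(1).$$

Directly from the definition, $\delta(0,\sigma_0^2\psi)=n(\zeta-\sigma_0^2a)$. The first two claims now follow from (14) and Lemma 2. Finally, $\delta(av)=a\delta(v)-D_va$, so

$$\delta(v_\theta)=nU+n(\zeta-\sigma_0^2a)^2/\sigma_0^2+O_*(1)=nU+O_*(1).\qquad∎$$

**Proposition 1.** *(a) The process $\sqrt n\,U$ and the six processes in Lemma 2 are tight in $C(\Theta_0)$, and $\sup_{\Theta_0}|J|=o_P(n^{-1/2})$.*

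*(b) For each $\theta\in\Theta_0$,*

$$a=\big\{\sigma^2+\mathbb E\langle\|b+g-\hat\beta_\theta\|^2\rangle\big\}^{-1}+o_P(1).$$

*Consequently, $\inf_{\Theta_0}a$ exceeds a positive constant with probability tending to one.*

*Proof.* (a) Assumption 1 makes the sample paths continuous. By Lemmas 2–3 and (14), $\sqrt n\,U=O_*(1)$.

Let $Y=n(U_\theta-U_{\theta'})$ and $x=\sqrt n\,\omega^{1/8}$. Since $|v_\theta-v_{\theta'}|=O_*(\omega^{1/4})$, (14) gives $Y=O_*(1+x)$. Lemma 2 gives $Y=O_*(x^2)$. Together these yield $Y=O_*(x)$, that is,

$$\sqrt n\,(U_\theta-U_{\theta'})=O_*(\omega^{1/8}).$$

The same bound holds for $J$, because $nJ=O_*(1)$. All moments are available, so Kolmogorov's criterion gives tightness of every process considered. The process $\sqrt n\,J$ also tends to zero pointwise.

(b) Let $\varphi(t)=\ell(\theta;y+t\epsilon)$. Then $\varphi'(0)=-\zeta$, and $|\varphi''|\le O_*(1)$ while $|t|\|\epsilon\|\le r\sqrt n$. For fixed small $t$, Lemma 1(b) at noise level $(1+t)\sigma_0$ gives $\varphi(t)-\mathbb E\varphi(t)\to0$ in probability. Thus $\zeta$ is within $O_P(t)+o_P(1)$ of a deterministic sequence. Letting $t\downarrow0$ and using Lemma 3, we get $a-\mathbb Ea\to0$ in $L^2$.

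By Assumption 2, $R_{11}$ and $R_{12}$ have posterior variance $O_*(1/n)$. Their posterior means are

$$\langle R_{11}\rangle=\sigma^2+\sigma^4(A-a),\qquad \langle R_{12}\rangle=\sigma^4A.\tag{15}$$

Replace each $R_{lm}$ in (6) and (7) by its posterior mean, and subtract. This gives

$$\mathbb E(1-\sigma^2a)=\mathbb E\{a\langle T_{11}-T_{12}\rangle\}+o(1).$$

Since $\langle T_{11}-T_{12}\rangle=\langle\|b+g-\hat\beta_\theta\|^2\rangle=O_*(1)$, the formula follows. Tightness makes the lower bound uniform. ∎

## 4 ASYMPTOTIC PROPERTIES

### 4.1 Arbitrary Working Priors

For a general prior, the posterior may split into many separated pieces. At a maximizer $\theta_*$ of $L$, define

$$M_n=\mathbb E\langle R_{12}^2\rangle,\qquad \Delta_n=\mathbb E\langle(R_{12}-R_{13})^2\rangle,\qquad \mu_n=-\partial_s\mathbb E\ell(\theta_*).$$

In the language of spin glasses, $\Delta_n\to0$ is replica symmetry. The number $\mu_n$ plays the role of a Lagrange multiplier for the constraint $s\ge0$.

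**Theorem 1.** *Under Assumption 1 alone, $\hat\sigma^2\le\sigma_0^2+o_P(1)$. More precisely, every maximizer $\theta_*$ of $L$ with $\sigma_*^2>\sigma_-^2$ satisfies*

$$\sigma_0^2-\sigma_*^2=\frac{\sigma_0^2\Delta_n+2\rho\sigma_*^8\mu_n}{M_n}+o(1).\tag{16}$$

*Here $M_n$ is bounded away from $0$ and $\infty$, $\liminf\mu_n\ge0$, and $\mu_n\to0$ if $s_*>0$. In particular, an interior maximizer has $\sigma_*^2=\sigma_0^2$ if and only if $\Delta_n\to0$.*

*Proof.* For small $t$ of either sign, let $\theta_t$ be $\theta_*$ with $\sigma_*^{-2}$ replaced by $\sigma_*^{-2}+t$. Since $\theta_*$ maximizes $L$,

$$\frac1n\log\langle e^{-tnR_{11}/2}\rangle=\ell(\theta_t)-\ell(\theta_*)-\frac12\log(1+t\sigma_*^2)\le-\frac12\log(1+t\sigma_*^2)+o_P(1).$$

Chernoff's bound gives $\langle\mathbf 1\{|R_{11}-\sigma_*^2|>\eta\}\rangle\to0$ in probability for every $\eta>0$. Hence $\mathbb E\langle(R_{11}-\sigma_*^2)^2\rangle\to0$, and we may replace $R_{11}$ by $\sigma_*^2$ in (6)–(9).

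Identity (6) becomes $\mathbb E\langle R_{12}T_{12}\rangle\to\sigma_*^4$. By the Cauchy–Schwarz inequality, $M_n$ is bounded away from zero. The moment bounds of Section 2 show that it is bounded above.

Identities (8) and (10) give

$$2\rho\sigma_*^6\mu_n=\mathbb E\langle R_{10}R_{12}\rangle-M_n+o(1).$$

Since $\Delta_n=2M_n-2\mathbb E\langle R_{12}R_{13}\rangle$, identity (9) gives

$$\mathbb E\langle R_{10}R_{12}\rangle=(\sigma_0^2/\sigma_*^2)(M_n-\Delta_n)+o(1).$$

These two displays prove (16).

Next, $\partial_s^2\ell\ge n^{-1}\langle\partial_s^2\log\phi_\Omega(y-Xb)\rangle\ge-O_*(1)$. So, for each small $t$ with $s_*+t\ge0$, maximality of $\theta_*$ implies $-t\mu_n-Ct^2\le o(1)$. Letting $t\to0$ gives the claims about $\mu_n$.

Thus every maximizer of every subsequential limit $L$ has $\sigma_*^2\le\sigma_0^2$. The first assertion follows from Lemma 1. ∎

### 4.2 Consistency and Asymptotic Normality

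Dividing (11) by $a^2$ and applying Proposition 1 proves the next theorem.

**Theorem 2.** *If Assumptions 1 and 2 hold on $\Theta_0$, then*

$$\sup_{\theta\in\Theta_0}\left|\sigma^2+\frac{2}{a^2}\big(c\,\partial_{\sigma^2}\ell-\rho_n\,\partial_s\ell\big)-\sigma_0^2\right|=O_P(n^{-1/2}).\tag{17}$$

*In particular, $\sigma^2=\sigma_0^2+O_P(n^{-1/2})$ uniformly over all $\theta\in\Theta_0$ that solve $\partial_{\sigma^2}\ell=\partial_s\ell=0$.*

No identifiability is needed, and $\lambda$ may be chosen from the data by any rule. For log-concave priors, the MLE is therefore root-$n$ consistent on the observable event that it is interior. The correction term in (17) is also observable. It repairs the estimate when $\hat s=0$, or when the model was fitted without a Gaussian effect.

The limit law is governed by the prediction error of the limiting fitted model. For a maximizer $\theta_*$ of $L$, put

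$$\nu_n=\sigma_0^2+\mathbb E\|\hat\beta_{\theta_*}-\beta\|^2,\qquad V(\nu)=4\sigma_0^2\nu+2(\rho-1)\nu^2 .$$

**Lemma 4.** *Let $\theta_*$ maximize $L$, with $\sigma_*^2>\sigma_-^2$, and let Assumption 2 hold near $\theta_*$. Then, at $\theta_*$,*

$$A=a+o_P(1)=1/\nu_n+o_P(1),\qquad A_1\le a_1+o_P(1).$$

*If $s_*>0$, then $A_1=a_1+o_P(1)$.*

*Proof.* The scores (10) are asymptotically equicontinuous. Suppose that a derivative of $\ell$ at $\theta_*$, in a feasible direction, exceeded some $\eta>0$ with probability bounded below. Then $\ell$ would be larger by a fixed amount at a fixed nearby point, again with probability bounded below. This contradicts $\ell\to L$, and proves the comparisons of $A$ with $a$ and of $A_1$ with $a_1$.

By (15) and Proposition 1(b), identity (6) now reads $\mathbb Ea\cdot\mathbb E\langle T_{12}\rangle=1+o(1)$. Finally, $\mathbb E\langle T_{12}\rangle=\nu_n$. ∎

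**Theorem 3.** *Let Assumption 1 hold. Suppose that $L$ has a unique maximizer $\theta_*$, that $\theta_*$ is interior, and that Assumption 2 holds near $\theta_*$. Then $V_n=V(\nu_n)$ is bounded away from $0$ and $\infty$, and the following hold.*

*(a) $\sqrt{n/V_n}\,(\hat\sigma^2-\sigma_0^2)\to N(0,1)$ in distribution.*

*(b) $2n\{\ell(\hat\theta)-\max_{s,\lambda}\ell(\sigma_0^2,s,\lambda)\}\to\chi_1^2$ in distribution.*

*(c) Give $\theta$ a fixed, compactly supported $C^1$ prior density $\varpi$ on $\Theta$ with $\varpi(\theta_*)>0$. Then the posterior law of $\sqrt{n/V_n}\,(\sigma^2-\hat\sigma^2)$ converges weakly to $N(0,1)$, in probability.*

*Proof.* It suffices to treat subsequences along which $\nu_n\to\nu$. We have $\hat\theta\to\theta_*$ in probability, so both variance likelihood equations hold at $\hat\theta$ with probability tending to one. Theorem 2 gives $\sigma_*^2=\sigma_0^2$.

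By Lemma 4, $c\to c_*=\rho-1+2\sigma_0^2/\nu$ at $\theta_*$. Since $J\to0$ and $a_1=A_1+o_P(1)$ with $A_1\ge0$, we have $c_*\ge\sigma_0^2/\nu$. Thus $V:=V(\nu)=2c_*\nu^2>0$.

(a) Work at $\theta_*$, with $v=v_{\theta_*}=(N,w)$. Then $2N\bar e+w=2\sigma_0^2(A-a)\psi$ and $\|N\|_F=A$, so $\operatorname{Var}q=o_P(n)$. By (12),

$$D_v\psi=-A\psi+o_P(\sqrt n),\qquad D_va=o_P(1),$$

where vector remainders are measured in norm. Since $N\psi=A\psi$,

$$D_v(X^\top\psi)=X^\top(N\psi+D_v\psi)=o_P(n).$$

Therefore $D_vA=-2A^2+o_P(1)$ and $D_vA_1=o_P(1)$. It follows that $D_vU\to2c_*/\nu^2$ in probability, and in $L^1$ by Lemma 2.

By Lemma 3, the characteristic function $\chi_n$ of $\sqrt n\,U$ satisfies, locally uniformly,

$$\chi_n'(z)=-z\,\mathbb E\big(D_vU\,e^{iz\sqrt nU}\big)+o(1)=-(2c_*/\nu^2)\,z\,\chi_n(z)+o(1).$$

Hence $W_n=-\nu^2\sqrt n\,U_{\theta_*}$ converges to $N(0,V)$. Evaluate (11) at $\hat\theta$ and use the equicontinuity in Proposition 1. This gives $\sqrt n(\hat\sigma^2-\sigma_0^2)=W_n+o_P(1)$.

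(b) Let $P_n(x)=n\max_{s,\lambda}\ell(\sigma_0^2+x/\sqrt n,s,\lambda)$. For bounded $x$, the inner maximizers converge uniformly to $(s_*,\lambda_*)$, so they satisfy $\partial_s\ell=0$. The function $P_n$ is locally Lipschitz. Wherever it is differentiable, its derivative is $\sqrt n\,\partial_{\sigma^2}\ell$ at any inner maximizer. By (11),

$$P_n'(x)=(W_n-x)/V+o_P(1)$$

for almost every $x$, uniformly on bounded sets. Integrating from $0$ to $\sqrt n(\hat\sigma^2-\sigma_0^2)$ shows that the statistic equals $W_n^2/V+o_P(1)$.

(c) Let $Q$ be the posterior of $\theta$, and let $x=\sqrt n(\sigma^2-\sigma_0^2)$. By Lemma 1, $Q$ concentrates at $\theta_*$. Multiplying $\varpi$ by a smooth cutoff therefore changes $Q$ by $o_P(1)$ in total variation. So we may assume that $\varpi$ is supported in $\Theta_0$ and vanishes at the endpoints of its $\sigma^2$ and $s$ ranges.

Let $f$ and $f'$ be bounded and continuous. The function

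$$\partial_{\sigma^2}\{cf(x)\varpi e^{n\ell}\}-\rho_n\partial_s\{f(x)\varpi e^{n\ell}\}$$

has integral zero. Dividing by $\sqrt n\int\varpi e^{n\ell}$ and using (11), we obtain

$$Q\big[2cf'(x)-\{a^2x+\sqrt n(U-J)\}f(x)\big]=O_P(n^{-1/2})\,(1+Q|\partial_{\sigma^2}c|).\tag{18}$$

We have $\partial_{\sigma^2}\operatorname{tr}S=\operatorname{Cov}(\|u\|^2,\|e\|^2)/(2\sigma^4)=O_*(n)$, so $\partial_{\sigma^2}c=O_*(1)$. By Lemma 1(a), the density of $Q$ is at most $O_P(n^{d+2})$. Hölder's inequality then gives $Q|\partial_{\sigma^2}c|=O_P(n^{(d+2)/k})$ for every $k$. Thus the right side of (18) is $o_P(1)$.

Taking $f=\tanh$ shows that $Q|x|=O_P(1)$. For compactly supported $f$, (18) and equicontinuity give

$$Q[Vf'(x)-(x-W_n)f(x)]=o_P(1).$$

By Stein's characterization of the normal law, every joint subsequential limit of $W_n$ and the posterior law of $x$ has the form $(W,N(W,V))$. Together with (a), this proves (c). ∎

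By Lemma 4 and equicontinuity, $1/A_{\hat\theta}=n\hat\sigma^4/\|y-X\hat\beta_{\hat\theta}\|^2$ estimates $\nu_n$ consistently. So Wald intervals need only $\hat\sigma^2$ and the residual sum of squares.

## 5 COMPARISON TO THE GAUSSIAN MLE

### 5.1 Prediction Error and Asymptotic Variance

In this section $\tau_0>0$. Let $\Omega_0=\sigma_0^2I+\tau_0^2G$, and let $\hat\beta_G=(\tau_0^2/p)X^\top\Omega_0^{-1}y$ be the oracle ridge estimator. Let $\nu_G$ be the unique positive solution of

$$\nu=\sigma_0^2+\frac{\rho\nu\tau_0^2}{\rho\nu+\tau_0^2}.\tag{19}$$

We say that the working prior has a *free scale* if $\lambda=(t,\lambda')$ with $t\in[0,t_+]$, and $\Pi_\lambda$ is the law of $tb$ for $b\sim\Pi_{\lambda'}$.

**Theorem 4.** *Let Assumption 1 hold, and let the working prior have a free scale. Let $\theta_*$ be any maximizer of $L$ with $\sigma_*^2>\sigma_-^2$ and $t_*<t_+$, and let Assumption 2 hold near $\theta_*$. Then*

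$$\limsup\nu_n\le\nu_G,\qquad\limsup V(\nu_n)\le V(\nu_G).$$

*If either bound is attained along a subsequence, then $\|X\hat\beta_{\theta_*}-X\hat\beta_G\|^2/n\to0$ in probability along that subsequence.*

*Proof.* Put $\theta_\alpha=(\alpha^2\sigma_*^2,\alpha^2s_*,\alpha t_*,\lambda'_*)$. Then $\ell(\theta_\alpha;y)=\ell(\theta_*;y/\alpha)-\log\alpha$. The derivative in $\log\alpha$ is $y^\top\psi_{\theta_\alpha}/n-1$. As in Lemma 4, it follows that $y^\top\psi/n\to1$ at $\theta_*$.

Also, $y^\top\Omega_0^{-1}y/n\to1$. Indeed, by the coupling of Dicker & Erdogdu (2016, Section 3), $\beta$ may be replaced in this statistic by a uniformly rotated copy. That copy is within $o_P(1)$ of an $N\{0,(\tau_0^2/p)I\}$ vector, for which the statistic is $\chi_n^2/n$.

Define $\varphi(x)=\sigma_0^2x+\tau_0^2x(\rho-1+\sigma_0^2x)/\rho$. By Lemma 4 and $J\to0$,

$$\begin{aligned}0&\le\frac1n(\psi-\Omega_0^{-1}y)^\top\Omega_0(\psi-\Omega_0^{-1}y)=\sigma_0^2A+\frac{\tau_0^2}\rho A_1-1+o_P(1)\\&\le\varphi(1/\nu_n)-1-\frac{\tau_0^2(\sigma_0^2-\sigma_*^2)}{\rho\nu_n^2}+o_P(1).\end{aligned}\tag{20}$$

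Theorem 1 gives $\sigma_*^2\le\sigma_0^2$. The function $\varphi$ is a convex quadratic with $\varphi(0)=0$, and (19) says that $\varphi(1/\nu_G)=1$. Hence $\limsup\nu_n\le\nu_G$.

By (19), $\nu_G<\sigma_0^2+\rho\nu_G$. So $V'(\nu)=4\{\sigma_0^2+(\rho-1)\nu\}$ is positive on $[0,\nu_G]$, which gives the second bound.

If $\nu_n\to\nu_G$, then (20) forces $\sigma_*^2=\sigma_0^2$ and $\|\psi-\Omega_0^{-1}y\|^2=o_P(n)$. The two residual vectors are $\sigma_*^2\psi$ and $\sigma_0^2\Omega_0^{-1}y$, so the last claim follows. ∎

It remains to identify $V(\nu_G)$. The Gaussian working model has $b=0$. Rotational invariance gives $\mathbb E(yy^\top\mid G)=\sigma_0^2I+\|\beta\|^2G$, so

$$L(\sigma^2,s)=-\frac12\int\Big[\log\{2\pi(\sigma^2+sx)\}+\frac{\sigma_0^2+\tau_0^2x}{\sigma^2+sx}\Big]dF_\rho(x),\tag{21}$$

where $F_\rho$ is the Marčenko–Pastur limit of the spectrum of $G$. The unique maximizer is $(\sigma_0^2,\tau_0^2)$. There $\psi=\Omega_0^{-1}y$, and both inequalities in (20) are equalities. Thus $\nu_G$ is the limiting prediction error of ridge regression. By Theorem 3, $V(\nu_G)$ is the asymptotic variance of the estimator of Dicker & Erdogdu (2016).

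Whenever Theorems 3 and 4 both apply, enlarging the Gaussian model therefore cannot increase the asymptotic variance, however wrong the added prior is.

### 5.2 The Proportion of Explained Variation

Let $r_0^2=\|\beta\|^2/(\sigma_0^2+\|\beta\|^2)$ and $\hat r^2=1-n\hat\sigma^2/\|y\|^2$. By Theorem 1, $\hat r^2\ge r_0^2-o_P(1)$ for every working prior that satisfies Assumption 1.

**Corollary 1.** *Suppose that the conditions of Theorems 3 and 4 hold, and that $\nu_n\to\nu$. Put $\sigma_y^2=\sigma_0^2+\tau_0^2$. Then $\sqrt n(\hat r^2-r_0^2)$ is asymptotically normal with mean zero and variance*

$$\sigma_y^{-4}\big\{V(\nu)-4\sigma_0^2\sigma_y^{-2}\nu(2\sigma_0^2-\nu)+2\sigma_0^4\big\}.$$

*Proof.* Let $Y=\|y\|^2/n$ and $v=v_{\theta_*}$. Since $y^\top\psi/n\to1$,

$$D_vY=2y^\top(Ny+w)/n\to\kappa:=2-4\sigma_0^2/\nu .$$

As in Theorem 3(a), the joint characteristic function of $\sqrt n\,U$ and $\sqrt n(Y-\mathbb EY)$ satisfies

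$$\partial_z\chi_n(z,z')=-(2c_*z/\nu^2+\kappa z')\chi_n(z,z')+o(1).$$

Also, $\sqrt n(Y-\mathbb EY)\to N(0,2\sigma_y^4)$. So $W_n$ and $\sqrt n(Y-\mathbb EY)$ are jointly asymptotically normal, with covariance $-\nu^2\kappa$. The delta method gives the result. ∎

## 6 EXAMPLES

### 6.1 Priors That Satisfy the Assumptions

We use the inequality of Brascamp & Lieb (1976) in the following form. If a law on an affine subspace has density $e^{-\alpha\|x\|^2/2}$ times a log-concave function, then the variance of a smooth function $f$ is at most $\alpha^{-1}$ times the mean of $\|\nabla f\|^2$.

**Proposition 2.** *Under Assumption 1, Assumption 2 holds on $\Theta_0$ in either of the following cases.*

*(a) Every $\Pi_\lambda$ is log-concave.*

*(b) Under every $\Pi_\lambda$, the coordinates of $\sqrt p\,b$ are independent, each is confined to an interval of length $2m$, and*

$$m^2\Big(\frac{x_+}{\sigma^2+sx_+}-\frac{x_-}{\sigma^2+sx_-}\Big)<1\ \text{ on }\Theta_0,\qquad x_\pm=\{\max(\rho^{-1/2}\pm1,0)\}^2.$$

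Case (a) includes uniform laws on bounded convex sets. After restriction to a ball, it includes Laplace, group-lasso and fused-lasso priors, and Gaussian priors with any covariance. Case (b) allows sparse and discrete priors. Its inequality holds whenever $m^2\le s$. For any $m$, it also holds when $s$ is bounded away from zero and $\rho$ is small enough.

*Proof.* (a) The working law of $X(b+g)$ is log-concave, so the Brascamp–Lieb inequality applies to the posterior of $e$ with $\alpha=\sigma^{-2}$. This gives $\|S\|\le\sigma^2$, and then

$$\operatorname{Var}(w^\top u+u^\top Bu)\le\sigma^2\|w\|^2+4\sigma^4\|B\|_F^2 .$$

(b) We follow the decomposition of Bauerschmidt & Bodineau (2019). The posterior of $z=\sqrt p\,b$ is a product measure tilted by $e^{-z^\top Pz/2}$, where $P=X^\top\Omega^{-1}X/p$. The eigenvalues of $P$ are $x/(\sigma^2+sx)$, where $x$ runs over the eigenvalues of $X^\top X/p$. Put $Q=\|P\|I-P$. By concentration of the extreme singular values of $X$, we have $m^2\|Q\|\le\kappa<1$ outside an event of exponentially small probability.

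Draw $\gamma\sim N(Q^{1/2}z,I)$. Given $\gamma$, the coordinates of $z$ are independent, with variances at most $m^2$. The log-density of $\gamma$ has Hessian

$$-I+Q^{1/2}\operatorname{Cov}(z\mid\gamma)Q^{1/2}\preceq-(1-\kappa)I .$$

Let $\tilde z=z-\langle z\rangle$, and let $\mu(\gamma)$ be its conditional mean. The map $\mu$ is $m$-Lipschitz, so $\operatorname{Cov}\mu\preceq m^2(1-\kappa)^{-1}I$.

Consider $f=w^\top\tilde z+\tilde z^\top B\tilde z$. By conditional independence, its conditional variance is at most

$$C(m^2\|w+2B\mu\|^2+m^4\|B\|_F^2).$$

Its conditional mean is $w^\top\mu+\mu^\top B\mu+\sum_jB_{jj}\operatorname{Var}(z_j\mid\gamma)$, and the squared gradient of this function obeys the same bound. The Brascamp–Lieb inequality for $\gamma$ now gives, for every $y'$,

$$\operatorname{Var}f\le C_\kappa(m^2\|w\|^2+m^4\|B\|_F^2).\tag{22}$$

By (4), $u$ is a bounded linear image of $\tilde z$ plus an independent Gaussian vector with bounded covariance. So $\Gamma_\theta$ is bounded. On the exceptional event, use $\Gamma_\theta\le2\langle\|u\|^2+\|u\|^4\rangle=O_*(n^2)$. ∎

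Here is a misspecified family for which all the conditions of Theorems 3 and 4 can be checked. Let $\|b_0\|=1$ and $b_0^\top\beta\to t_0\in(0,\tau_0)$, and take $t_+>t_0$. Let $z$ have independent coordinates with arbitrary laws on $[-1,1]$, and let $\Pi_t$ be the law of $t(b_0+\eta z/\sqrt p)$.

For $\eta=0$, $L$ is (21) with $\tau_0^2$ replaced by $\tau_0^2-t_0^2+(t-t_0)^2$. It has a unique maximizer, which is interior and has a negative definite Hessian. For small fixed $\eta>0$, Proposition 2(b) applies, and $L$ changes by $O(\eta)$. In the formula

$$n\nabla_\theta^2\ell=\langle\nabla_\theta^2\log\phi_\Omega\rangle+\operatorname{Cov}(\nabla_\theta\log\phi_\Omega),$$

the first term changes by $O_*(n\eta)$. The second is $O_*(n\eta^2)$, by the argument for (22). So $L$ is strictly concave on a neighborhood containing all its maximizers, and the maximizer is unique and interior, with $t_*<t_+$.

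Finally, $\psi=\Omega^{-1}(y-X\langle b\rangle)$. As $\eta\downarrow0$, Lemma 4 therefore shows that the limit points of $\nu_n$ approach the solution of (19) with signal strength $\tau_0^2-t_0^2$. The improvement in Theorem 4 is thus strict for small $\eta$.

### 6.2 A Prior for Which Consistency Fails

The term $\Delta_n$ in (16) cannot be dropped. The example is a random energy model (Derrida, 1981).

**Proposition 3.** *Let $\beta=0$ and $\sigma_0^2=1$. There is a sequence of priors on the ball of radius 2, with $d=0$, for which every maximizer of $L$ is interior and has $\sigma_*^2<1$.*

*Proof.* Let $\Pi$ be uniform on $\lceil e^{\kappa n}\rceil$ independent $N(0,I/p)$ points. For small $\kappa>0$, all the points have norm at most 2 with probability tending to one. By the proof of Lemma 1, we may work on a compact box that does not depend on $\kappa$.

Write $\omega_m=\sigma^2+(s+m)x$. For a single point $b$, Gaussian integration shows that $n^{-1}\log\mathbb E_b\,\phi_\Omega(y-Xb)^m$ converges in probability to

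$$\Psi(m)=-\frac12\int\Big\{m\log(2\pi\omega_0)+\log\frac{\omega_m}{\omega_0}+\frac m{\omega_m}\Big\}dF_\rho(x).$$

This function is smooth and strictly convex on a neighborhood of $[0,1]$. For small $\kappa$, the equation $m\Psi'(m)-\Psi(m)=\kappa$ has a unique root $m\in(0,1)$, and $m=O(\sqrt\kappa)$. This root minimizes $\{\kappa+\Psi(m)\}/m$. We claim that

$$\ell(\theta)\to L(\theta)=\{\kappa+\Psi(m)\}/m-\kappa=\Psi'(m)-\kappa$$

in probability.

The upper bound follows from $(\sum_jx_j)^m\le\sum_jx_j^m$ and Markov's inequality. For the lower bound, take $0<m'<m$ and $\eta>0$. By the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6), one point satisfies $n^{-1}\log\phi_\Omega(y-Xb)>\Psi'(m')-\eta$ with conditional probability at least

$$\exp[-n\{m'\Psi'(m')-\Psi(m')\}-o(n)]\gg e^{-\kappa n}.$$

So some point does, with probability tending to one, and the claim follows. Fubini's theorem and a diagonal argument over a countable dense set of $\theta$ give a deterministic sequence of point sets with the same limit $L$.

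As $\kappa\downarrow0$, $L$ tends to $\Psi'(0)$, whose unique maximizer is $(\sigma^2,s)=(1,1)$. So for small $\kappa$ every maximizer of $L$ is interior. By the envelope theorem, it satisfies

$$\int x^j\,\frac{(1-m)\omega_m^2-\omega_0\omega_m+m\omega_0}{\omega_0\omega_m^2}\,dF_\rho(x)=0,\qquad j=0,1.$$

If $\sigma^2=1$, the numerator equals $mx\,l(x)$, where

$$l(x)=(1-s-2m)+(s+m)(1-s-m)x .$$

The two equations then imply $\int x\,l(x)^2/(\omega_0\omega_m^2)\,dF_\rho=0$. This is impossible, because $m>0$ prevents $l$ from vanishing identically. Hence $\sigma_*^2\ne1$, and Theorem 1 gives $\sigma_*^2<1$. ∎

## 7 DISCUSSION

The robustness found by Dicker & Erdogdu (2016) does not require a spherically symmetric working model. By (11), a combination of the scores for $\sigma^2$ and $s$ is an approximately unbiased estimating equation for the true residual variance whenever the posterior concentrates. Fitting a Gaussian effect sets that combination to zero, provided that its fitted variance is positive.

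If the rows of $X$ are Gaussian with a known nonsingular covariance $\Sigma$, the results apply after whitening. The assumptions are then imposed on $\Sigma^{1/2}\beta$ and $\Sigma^{1/2}b$, and the Gaussian effect has the Mahalanobis kernel $X\Sigma^{-1}X^\top/p$ of Ma & Dicker (2019).

Several limitations remain. We have not treated non-Gaussian designs or unknown $\Sigma$. For bounded spike-and-slab priors outside the range of Proposition 2, Theorem 1 applies, but Theorems 2–4 depend on Assumption 2, which we have not verified. Theorem 3 assumes a unique interior maximizer. On the boundary $s_*=0$, the corrected estimator in (17) is root-$n$ consistent under Assumption 2, but we have not derived its limit law. Finally, the efficiency comparison concerns $\hat\sigma^2$, and we make no such claim for $\hat r^2$.
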